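\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\Gone}{\Gamma_{\mathrm{one}}}
\newcommand{\Gmult}{\Gamma_{\mathrm{mult}}}
\newcommand{\oG}{\overline{\Gamma}}

\begin{document}

\title{Exact statistical limits of forward gradient learning\\ in the Gaussian multi-index model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forward pass through a neural network sees the input only through a few linear projections. We determine how much can be learned from such passes in the multi-index model with standard Gaussian inputs in $\R^d$, Gaussian weights, a fixed number of indices and an arbitrary known link. Each of $n$ samples may be projected on $m$ adaptively chosen directions, where $m\to\infty,$ $m/d\to0$ and $nm/d^2\to\alpha.$ With one epoch, the smallest achievable error is given by an explicit matrix differential equation. With any number of epochs, no method, whatever its running time and memory, beats the error that Bayes approximate message passing (AMP) reaches from $\alpha d$ fully observed samples and arbitrarily weak additional side information. Two variants of forward gradient descent attain these bounds. The second does so whenever the AMP error is right-continuous in the level of side information, which excludes at most countably many levels. The conjectured computational limit for learning from full data is thus a statistical limit for learning from forward passes.
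\end{abstract}

\section{Introduction}

Backpropagation sends an error signal through the network in reverse, and it is doubtful that biological networks can do this \cite{Lil}. Forward gradient descent \cite{Bay,Ren} avoids the backward pass by working with directional derivatives, which can be propagated together with the activations. For a statistical theory of biologically motivated learning, the basic question is what this restriction costs in terms of data. It could merely dilute the information in each sample. It could also change which features can be learned at all.

The closest earlier results concern rates in the $d$-dimensional linear model. Bos and Schmidt-Hieber \cite{BSH} prove that forward gradient descent has mean squared error of order $d^2\log(d)/n$ after $n\gtrsim d^2\log(d)$ samples. They conjecture that using each sample $m\le d$ times, for example in several epochs, gives $d^2/(nm)$ up to logarithms. Dexheimer and Schmidt-Hieber \cite{DSH} obtain this rate when the repetitions are consecutive. They point out that multiple epochs need other techniques, and propose single-index models as the next step. For two queries per sample, Schmidt-Hieber and Koolen \cite{SHK} show that the rate $d^2/n$ cannot be improved. Related rates are known for linear prediction from partially observed attributes \cite{CSS,HK}.

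In this work we find the optimal error itself, for nonlinear models and for one as well as multiple epochs. The data come from a Gaussian multi-index model with Gaussian weights and known link. This covers teacher networks of any depth whose first layer has fixed width. We consider $1\ll m\ll d$ and $nm\asymp d^2.$ The lower bounds apply to every method based on at most $m$ adaptively chosen projections of each input, and the upper bounds are attained by variants of forward gradient descent.

The answer links forward passes to two formulas from high-dimensional inference. For one epoch we obtain a differential equation of the type derived in statistical physics for optimally tuned online rules \cite{KC,Opp}, slowed down by the factor $d/m.$ For multiple epochs we obtain, away from its discontinuities, the error of Bayes approximate message passing (AMP) with $nm/d$ fully observed samples \cite{Aub,Bar,Tro}. With full data, AMP can be statistically suboptimal, and it is only conjectured to be the best efficient algorithm \cite{Bar}. Its optimality has been proved within first-order methods with a bounded number of iterations \cite{CMW} and, in related models, within low-degree polynomials \cite{FJSW,MW}. Our bounds restrict the access to the data and leave the computation free. In this respect they resemble the adaptive lower bounds for eigenvector computation \cite{SER} and ridge bandits \cite{Raj}, which identify orders of magnitude.

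Section \ref{S:model} introduces the model and the two update rules. The theorems are stated and discussed in Section \ref{S:results}, and proved in Section \ref{S:proofs}.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $\|\cdot\|_S$ for the spectral norm, $I$ for identity matrices and $\preceq$ for the Loewner order. The density of $\mN(0,C)$ is $\varphi_C.$ Projections are orthogonal. Unless stated otherwise, limits refer to $d\to\infty.$

\section{Learning from forward passes}\label{S:model}

Fix $r\ge1$ and a Markov kernel $p(dy\,|\,z)$ from $\R^r$ to a Euclidean space. Given a weight matrix $\Theta\in\R^{d\times r},$ the samples are i.i.d.\ with
\begin{equation}\label{eq:model}
X_i\sim\mN(0,I),\qquad Z_i=\Theta^\top X_i,\qquad Y_i\sim p(\cdot\,|\,Z_i),\qquad i=1,\ldots,n.
\end{equation}
The kernel is known and otherwise arbitrary. In particular, the labels may be discrete or noiseless. The entries of $\Theta$ are i.i.d.\ $\mN(0,1/d).$

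We allow for side information in the form of an initial value $\Theta_0$ of quality $\lambda\ge0.$ The matrices $\Theta_0$ and $\Theta-\Theta_0$ are independent, with i.i.d.\ centered normal entries of variances $\lambda/((1+\lambda)d)$ and $1/((1+\lambda)d).$ For $\lambda=0$ there is no side information. A small $\lambda>0$ is the usual device to break symmetries of the kernel \cite{Tro}.

Consider a network with first-layer weights $U\in\R^{d\times w},$ and a perturbation direction with first-layer component $V.$ The loss and its directional derivative depend on the input $X$ only through $U^\top X$ and $V^\top X,$ whatever the remaining layers are. This motivates the following definition.

A \emph{probe} of sample $i$ in direction $v\in\R^d$ returns $v^\top X_i.$ A \emph{forward learner} receives $\Theta_0,$ all labels and an independent random seed. It then makes a sequence of probes, at most $m$ for each sample. The sample and the direction of each probe, and the final output, are arbitrary measurable functions of what has been seen so far. The learner uses \emph{one epoch} if it never returns to a sample after probing one with a larger index.

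A forward pass costs at most $2w$ probes. The scheme in \cite{BSH} uses two probes per sample, and the scheme in \cite{DSH} with $\ell$ repetitions uses $\ell+1.$ Zeroth-order methods that perturb the weights are covered as well. Backpropagation and node perturbation are not, because their updates contain the entire input vector. Throughout, $r,p,\lambda$ are fixed and
\begin{equation}\label{eq:regime}
m\to\infty,\qquad \frac md\to0,\qquad \frac{nm}{d^2}\to\alpha\in(0,\infty).
\end{equation}

We use two update rules. Both start from $U_0=\Theta_0$ and make $T$ updates, with functions $h_t(y,\omega)\in\R^r$ and $r\times r$ learning rate matrices $\Gamma_{t+1}.$

For the first rule, split the samples into consecutive batches $\mI_0,\ldots,\mI_{T-1}$ of equal size, up to rounding. With independent $\xi_{ij}\sim\mN(0,I),$ set
\begin{equation}\label{eq:FGD1}
U_{t+1}=U_t+\frac1{d^2}\sum_{i\in\mI_t}\sum_{j=1}^{m-r}\xi_{ij}\,(\xi_{ij}^\top X_i)\,h_t(Y_i,U_t^\top X_i)^\top\,\Gamma_{t+1}.
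\end{equation}
If $-h_t$ is the gradient in $\omega$ of a loss, then $-(\xi^\top X_i)h_t$ lists the directional derivatives obtained by perturbing one column of $U_t$ along $\xi.$ So \eqref{eq:FGD1} is mini-batch forward gradient descent. It uses one epoch and $m$ probes per sample.

For the second rule, split the coordinates into $\lceil d/(m-\sqrt m)\rceil$ blocks and the samples into the same number of groups $\mI_\beta,$ again of equal size up to rounding. Let $A^{[\beta]}$ be the matrix $A$ with all rows outside block $\beta$ set to zero, and let $A^{[-\beta]}=A-A^{[\beta]}.$ In epoch $t,$ update each block by
\begin{equation}\label{eq:FGD2}
U_{t+1}^{[\beta]}=\bigg((1+\lambda)\Theta_0^{[\beta]}+\frac1d\sum_{i\in\mI_\beta}X_i^{[\beta]}\,h_t\big(Y_i,(U_t^{[-\beta]})^\top X_i\big)^\top\bigg)\Gamma_{t+1}.
\end{equation}
The sum consists of forward gradients along the coordinates of the block, evaluated with that block switched off. In contrast to the proposal in \cite{BSH}, a sample keeps its perturbation directions in all epochs. Each further epoch therefore costs only $r$ probes per sample, and the budget is respected if $rT\le\sqrt m-1.$

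\section{Optimal errors in the multi-index model}\label{S:results}

The limits are expressed through an $r$-dimensional experiment. For $0\prec\Gamma\preceq I,$ draw
\begin{equation}\label{eq:small}
\omega\sim\mN(0,I-\Gamma),\qquad Z\,|\,\omega\sim\mN(\omega,\Gamma),\qquad Y\,|\,(Z,\omega)\sim p(\cdot\,|\,Z),
\end{equation}
and define
\begin{equation*}
g_\Gamma(Y,\omega):=\E\big[\Gamma^{-1}(Z-\omega)\,\big|\,Y,\omega\big],\qquad F(\Gamma):=\E\big[g_\Gamma g_\Gamma^\top\big].
\end{equation*}
Here $\omega$ plays the role of the pre-activation of a student with error matrix $\Gamma.$ The function $g_\Gamma$ is the score of the label with respect to $\omega,$ and $F(\Gamma)$ is the Fisher information.

Let $\Gone(\alpha,\lambda)$ be the value at $s=\alpha$ of the solution to
\begin{equation}\label{eq:ODE}
\frac{d}{ds}\Gamma(s)^{-1}=F\big(\Gamma(s)\big),\qquad \Gamma(0)^{-1}=(1+\lambda)I,
\end{equation}
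and let $\Gmult(\alpha,\lambda)$ be the limit as $t\to\infty$ of the matrices $\Gamma_t$ given by
\begin{equation}\label{eq:SE}
\Gamma_{t+1}^{-1}=(1+\lambda)I+\alpha F(\Gamma_t),\qquad \Gamma_0^{-1}=(1+\lambda)I.
\end{equation}
By Lemma \ref{L:F} below, \eqref{eq:ODE} has a unique global solution, which is continuous in $\lambda.$ The same lemma shows that $\Gamma_t$ decreases in $t,$ $\alpha$ and $\lambda.$ Hence $\Gmult(\alpha,\lambda)$ and $\Gmult(\alpha,\lambda+):=\lim_{\lambda'\downarrow\lambda}\Gmult(\alpha,\lambda')$ exist. Written in terms of the overlap $I-\Gamma_t,$ the recursion \eqref{eq:SE} is the state evolution of Bayes AMP with $\alpha d$ fully observed samples, see Section 2 of \cite{Tro}.

The first theorem bounds the part of $\Theta$ that is missed by any low-dimensional set of learned features.

\begin{Theorem}[Lower bounds]\label{T:lower}
Assume \eqref{eq:model} and \eqref{eq:regime}. Let $\widehat P$ be a projection of rank $o(d)$ returned by a forward learner. For every $\varepsilon>0,$ with probability tending to one,
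\begin{equation*}
\Theta^\top(I-\widehat P)\Theta\succeq\Gmult(\alpha,\lambda+)-\varepsilon I.
\end{equation*}
If the learner uses one epoch, the same holds with $\Gone(\alpha,\lambda)$ in place of $\Gmult(\alpha,\lambda+).$
\end{Theorem}

For an estimator $\widehat\Theta,$ take $\widehat P$ to be the projection on its columns. Then $(\widehat\Theta-\Theta)^\top(\widehat\Theta-\Theta)\succeq\Theta^\top(I-\widehat P)\Theta,$ so the bounds apply to the error matrix. Since only the column space enters, they are not caused by sign or permutation ambiguities.

\begin{Theorem}[Forward gradient descent]\label{T:upper}
Assume \eqref{eq:model} and \eqref{eq:regime}. For each of the two update rules, one can choose $T,$ smooth compactly supported functions $h_t$ and learning rates, all deterministic and allowed to depend on $d,$ such that at most $m$ probes per sample are used and, in probability,
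\begin{equation*}
(U_T-\Theta)^\top(U_T-\Theta)\to
\begin{cases}
\Gone(\alpha,\lambda)&\text{for rule \eqref{eq:FGD1}},\\
\Gmult(\alpha,\lambda)&\text{for rule \eqref{eq:FGD2}}.
\end{cases}
\end{equation*}
\end{Theorem}

The learning rates are the Euler discretization of \eqref{eq:ODE} and the iterates \eqref{eq:SE}, respectively. The function $h_t$ is an $L^2$ approximation of the score $g_{\Gamma_t}$ and need not itself be a gradient.

Write $\mathcal R_{\mathrm{mult}}$ for the infimum of $\E\|\widehat\Theta-\Theta\|^2$ over all forward learners, and $\mathcal R_{\mathrm{one}}$ for the infimum over those that use one epoch.

\begin{Theorem}[Optimal mean squared error]\label{T:MSE}
Assume \eqref{eq:model} and \eqref{eq:regime}. For all $\alpha>0$ and $\lambda\ge0,$
\begin{equation*}
\mathcal R_{\mathrm{one}}\to\tr\Gone(\alpha,\lambda).
\end{equation*}
If $\Gmult(\alpha,\lambda+)=\Gmult(\alpha,\lambda),$ then also
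\begin{equation*}
\mathcal R_{\mathrm{mult}}\to\tr\Gmult(\alpha,\lambda).
\end{equation*}
For each $\alpha,$ this condition holds for all but countably many $\lambda.$ For $\lambda=0,$ it holds for all but countably many of the $\alpha$ with $\Gmult(\alpha,0)\prec I.$
\end{Theorem}

The last assertion shows that, apart from these exceptional $\alpha,$ no side information is needed once the recursion makes progress in every direction. This is the case for all $\alpha$ if $\E[Z\,|\,Y]$ has a nonsingular covariance matrix.

In the linear model $Y=Z+\sigma\epsilon$ with standard normal $\epsilon,$ we have $F(\gamma)=1/(\sigma^2+\gamma).$ For $\lambda=0,$ the two optimal errors are the largest solutions of
\begin{equation*}
\log\frac1{\gamma_{\mathrm{one}}}+\sigma^2\Big(\frac1{\gamma_{\mathrm{one}}}-1\Big)=\alpha,
\qquad
\gamma_{\mathrm{mult}}^2+(\alpha+\sigma^2-1)\gamma_{\mathrm{mult}}=\sigma^2.
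\end{equation*}
For $\sigma>0$ and $\alpha\to\infty,$ both are equivalent to $\sigma^2/\alpha.$ Within the regime \eqref{eq:regime}, the rate $d^2/(nm)$ conjectured in \cite{BSH} is therefore the optimal one, with constant $\sigma^2.$ The two errors differ markedly in the initial phase. For $\sigma=0$ they are $e^{-\alpha}$ and $(1-\alpha)_+.$

In nonlinear models, forward passes do more than dilute the data. Take $Y=|Z|$ and $\lambda=0.$ Since $F(1)=0,$ one epoch learns nothing for any $\alpha.$ The recursion for this link is studied in \cite{Bar}. Its uninformative fixed point is stable for $\alpha<1/2,$ so in this range no forward learner obtains any correlation with $\Theta.$ Numerically, zero error is reached from weak side information only for $\alpha$ above approximately $1.13,$ whereas $\alpha d$ complete samples determine $\Theta$ up to sign for every $\alpha>1.$ Between these two values, $\alpha d^2$ scalar measurements suffice if they are spent on complete samples and fail if each sample receives $o(d)$ of them. In particular, Theorem \ref{T:lower} does not extend to $m=d.$

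The idea behind the lower bound is as follows. The score for $\Theta$ from one sample is essentially $xg^\top,$ where $x$ is the observed part of the input. As $\|x\|^2\approx m,$ the van Trees inequality \cite{GL} suggests that an error matrix $\Gamma$ must satisfy $\Gamma^{-1}\preceq(1+\lambda)I+\alpha F(C),$ where $C$ is the covariance of the part of $Z$ that the probes have missed. Bounding the trace of the Fisher information in this way is familiar from estimation under communication constraints \cite{BHO}. Now the span of the probes of a single sample is itself a low-dimensional estimate of $\Theta,$ so the inequality also applies with $C$ in the role of $\Gamma.$ No sample can then be the first to pass a stable fixed point of \eqref{eq:SE}. The difficulty is that the van Trees inequality only controls averages, while a passage could occur on an event of small probability and at a time that depends on $\Theta.$ We deal with this by a pathwise bound on the score and an integration by parts localized at the first passage.

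We do not treat bounded $m,$ $m$ proportional to $d,$ or non-Gaussian inputs. For kernels with $\Gmult(\alpha,0+)\ne\Gmult(\alpha,0),$ such as $Y=|Z|$ with large $\alpha,$ it also remains open whether the subspace bound of Theorem \ref{T:lower} can be attained at $\lambda=0.$

\section{Proofs}\label{S:proofs}

For $\Sigma\succeq\Gamma,$ define $F(\Gamma;\Sigma)$ in the same way as $F(\Gamma),$ but with $\omega\sim\mN(0,\Sigma-\Gamma).$ The function $g_\Gamma$ does not depend on $\Sigma.$ We also note that \eqref{eq:small} can be realized as
\begin{equation}\label{eq:coupling}
\omega=(I-\Gamma)Z+(\Gamma-\Gamma^2)^{1/2}G,
\end{equation}
with $Z$ and $G$ standard normal and $G$ independent of $(Y,Z).$

\begin{Lemma}\label{L:F}
On $\{0\prec\Gamma\preceq I\},$ the map $F$ is locally Lipschitz, satisfies $0\preceq F(\Gamma)\preceq\Gamma^{-1},$ and is decreasing in the Loewner order. If $\Gamma\prec I,$ then $F(\Gamma;\Sigma)\to F(\Gamma)$ as $\Sigma\to I.$
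\end{Lemma}

\begin{proof}
Given $\omega,$ the vector $W=\Gamma^{-1}(Z-\omega)$ is centered with covariance $\Gamma^{-1}.$ Thus $\E[g_\Gamma g_\Gamma^\top|\omega]\preceq\Gamma^{-1}.$ This gives the bound on $F.$ It also gives the last claim, since the law of $\omega$ converges in total variation.

For $\Gamma'\preceq\Gamma,$ choose $\omega'$ such that $\omega,$ $\omega'-\omega$ and $Z-\omega'$ are independent with covariances $I-\Gamma,$ $\Gamma-\Gamma'$ and $\Gamma'.$ Then $\E[\Gamma'^{-1}(Z-\omega')|Y,Z,\omega]=W,$ and $(Y,Z)$ is independent of $\omega$ given $\omega'.$ Hence $\E[g_{\Gamma'}(Y,\omega')|Y,\omega]=g_\Gamma(Y,\omega),$ and Jensen's inequality gives $F(\Gamma)\preceq F(\Gamma').$

Finally, $F(\Gamma)=\Gamma^{-1}-\Gamma^{-1}\E[\Cov(Z|Y,\omega)]\Gamma^{-1}.$ By \eqref{eq:coupling}, observing $\omega$ is equivalent to observing $S^{1/2}Z+G$ with $S=\Gamma^{-1}-I.$ For a random vector $Z$ with finite fourth moments and $V=\Cov(Z|S^{1/2}Z+G),$ the derivative of $S\mapsto\E[V]$ in direction $\Delta$ is $-\E[V\Delta V]$ \cite[Lemma 4]{RPD}. We apply this conditionally on $Y.$ It shows that $\E[\Cov(Z|Y,\omega)]$ is Lipschitz in $S$ with constant $\E\|Z\|^4.$
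\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

Split the samples into $L$ consecutive groups of size $(1+o(1))n/L,$ with $L$ fixed. We say that a learner has $L$ stages if it never returns to an earlier group. Every learner has one stage, and a learner with one epoch has $L$ stages for every $L.$ Both lower bounds follow from the next lemma.

\begin{Lemma}\label{L:barrier}
Fix $\delta>0$ and symmetric matrices $\Lambda_1,\ldots,\Lambda_L\succeq I$ such that $\oG_l:=\Lambda_l^{-1}-3\delta I\succ0$ and
\begin{equation}\label{eq:barrier}
(1+\lambda)I+\frac\alpha L\sum_{j=1}^lF(\oG_j)\preceq\Lambda_l,\qquad l=1,\ldots,L.
\end{equation}
If a learner with $L$ stages returns a projection $\widehat P$ of rank $o(d),$ then $\Theta^\top(I-\widehat P)\Theta\succeq\oG_L$ with probability tending to one.
\end{Lemma}

We first compute the score. By adding probes and orthogonalizing, we may assume that each sample is probed in exactly $m$ orthonormal directions. There are $K=nm$ steps. Step $k$ probes sample $i_k,$ from group $l(k),$ in direction $v_k$ and returns $\zeta_k.$ Let $\mF_k$ be generated by $\Theta_0,$ the seed, the labels and $\zeta_1,\ldots,\zeta_k,$ and put
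\begin{equation*}
\mH_k=\mF_k\vee\sigma(\Theta),\qquad\mG_k=\mH_k\vee\sigma(Z_1,\ldots,Z_n).
\end{equation*}
Let $\Pi_i=\Pi_i(k)$ project on the directions used for sample $i$ up to step $k.$ Define
\begin{equation*}
x_i=\Pi_iX_i,\qquad\omega_i=\Theta^\top x_i,\qquad C_i=\Theta^\top(I-\Pi_i)\Theta,\qquad W_i=C_i^{-1}(Z_i-\omega_i),
\end{equation*}
\begin{equation*}
g_i=\E[W_i\,|\,\mH_k],\qquad H_i=\E[W_iW_i^\top-C_i^{-1}\,|\,\mH_k].
\end{equation*}
These are only used on events where all $C_i$ are invertible. When discussing step $k,$ we drop indices: unprimed symbols refer to sample $i_k$ before the step, primed symbols to the same sample after it, and $u=\Theta^\top v.$ Thus $\omega'=\omega+u\zeta$ and $C'=C-uu^\top.$

Each probe is determined by the past. By induction, given $\mG_{k-1},$ the $X_i$ are therefore independent standard normal vectors conditioned on $\Pi_iX_i=x_i$ and $\Theta^\top X_i=Z_i.$ Consequently, with $s^2=1-u^\top C^{-1}u$ and a standard normal $\eta_k$ independent of $\mG_{k-1},$
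\begin{equation}\label{eq:step}
\zeta=u^\top W+s\eta_k,\qquad W'=W-sC'^{-1}u\,\eta_k.
\end{equation}
Since $s^2C'^{-1}u=C^{-1}u,$ it follows that
\begin{equation}\label{eq:moments}
\Cov(W'\,|\,\mG_{k-1})=C'^{-1}-C^{-1},\qquad\E[\zeta W'\,|\,\mG_{k-1}]=(WW^\top-C^{-1})u.
\end{equation}
So $W_i$ and $W_iW_i^\top-C_i^{-1}$ are $(\mG_k)$-martingales, and $g_i$ and $H_i$ are $(\mH_k)$-martingales.

By Bayes' formula, the conditional density of $\zeta$ is $\varphi_1(\zeta)\varphi_{C'}(Z-\omega')/\varphi_C(Z-\omega).$ These ratios telescope. Given $\Theta_0$ and the seed, the density of $\Theta,$ $(Z_i,Y_i)_{i\le n}$ and $\zeta_1,\ldots,\zeta_k$ with respect to $d\Theta\prod_idz_i\,p(dy_i|z_i)\prod_j\varphi_1(\zeta_j)d\zeta_j$ is thus proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac{d(1+\lambda)}2\|\Theta-\Theta_0\|^2\Big)\prod_{i=1}^n\varphi_{C_i}(Z_i-\omega_i).
\end{equation}
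Take the gradient in $\Theta$ of the logarithm, and then the conditional expectation given $\mH_k.$ The result is
\begin{equation}\label{eq:score}
S_k=-d(1+\lambda)(\Theta-\Theta_0)+\sum_{i=1}^n\Big(x_ig_i^\top+(I-\Pi_i)\Theta H_i\Big).
\end{equation}

The norm of $S_k$ need not concentrate, because the learner may spend many probes on a few directions. We damp these directions by a self-normalization of the kind used for adaptive designs in \cite{APS,LW}. Let $R_k$ project on the span of $v$ and $x$ in step $k.$ It is $\mF_{k-1}$-measurable and has rank at most two. With $\nu=(n/d)^{1/4}\to\infty,$ set
\begin{equation}\label{eq:B}
B_k=\Big(I+\frac1{d\nu^2}\sum_{j\le k}R_j\Big)^{-1},\qquad\text{so that}\quad\tr(I-B_k)\le\frac{2K}{d\nu^2}=o(d).
\end{equation}

Let $P_k=\Pi_{i_k}(k),$ which is also $\mF_{k-1}$-measurable. Let $\tau$ be the largest $k\le K$ such that $\Theta^\top(I-P_j)\Theta\succeq\oG_{l(j)}$ for all $j\le k.$ This is an $(\mH_k)$-stopping time. Denote by $K_l$ the last step in group $l.$ Finally, put $\Omega=\{\varrho\le2d^{-1/4}\},$ where
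\begin{equation*}
\varrho=\|\Theta^\top\Theta-I\|+\|(1+\lambda)(\Theta-\Theta_0)^\top(\Theta-\Theta_0)-I\|=O_P(d^{-1/2}).
\end{equation*}

\begin{Lemma}\label{L:score}
Under the assumptions of Lemma \ref{L:barrier}, for each $l\le L$ and each fixed $b\in\R^r,$
\begin{equation*}
\E\Big[\mathbf 1_\Omega\max_{k\le\tau\wedge K_l}\Big(d^{-2}\|B_k^{1/2}S_kb\|^2-b^\top\Lambda_lb\Big)_+\Big]\to0.
\end{equation*}
\end{Lemma}

\begin{proof}
We condition on $\Theta,$ $\Theta_0$ and the seed. All estimates are uniform on $\Omega.$ For a given sample, $\oG$ denotes the matrix of its group.

\emph{Step 1: Completing the probes.} For large $d,$ all samples satisfy $D_i:=C_i-\oG\succeq0$ at time $\tau.$ After $\tau,$ we replace the probes of the learner by the following ones, which depend on $\Theta.$ Probe sample $i$ along the $r$ orthonormal columns of
\begin{equation*}
(I-\Pi_i)\Theta C_i^{-1}D_i^{1/2}+V_i\big(I-D_i^{1/2}C_i^{-1}D_i^{1/2}\big)^{1/2},
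\end{equation*}
where $V_i$ has orthonormal columns that are orthogonal to the ranges of $\Theta$ and $\Pi_i.$ This lowers $C_i$ to $\oG.$ Then add probes orthogonal to $\Theta$ until each sample has had $m+r$ of them. Nothing changes up to time $\tau.$ For fixed $\Theta,$ formulas \eqref{eq:step}--\eqref{eq:density} hold for the completed process, and we define $S_k$ and $B_k$ by the same expressions as before.

By \eqref{eq:step}, the martingale $(W_1,\ldots,W_n)$ has conditionally Gaussian increments. By \eqref{eq:moments}, their conditional covariances add up to the deterministic block diagonal matrix with blocks $\oG^{-1}-(\Theta^\top\Theta)^{-1}.$ The associated exponential martingale shows that the total increment is Gaussian with this covariance and independent of $\mG_0.$ The final triples $(Y_i,Z_i,\omega_i)$ thus have the same joint law as under nonadaptive probes. They are independent and follow \eqref{eq:small}, with $\Gamma=\oG$ and $\omega_i\sim\mN(0,\Theta^\top\Theta-\oG).$ By \eqref{eq:density}, the final value of $g_i$ is $\overline g_i=g_{\oG}(Y_i,\omega_i).$ In particular,
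\begin{equation}\label{eq:final}
\overline g_1,\ldots,\overline g_n\ \text{are independent},\qquad\E\big[\overline g_i\overline g_i^\top\big]=F(\oG;\Theta^\top\Theta)=F(\oG)+o(1).
\end{equation}

Below, $e_i$ denotes nonnegative variables that do not depend on $k$ and are bounded in every $L^q,$ $q<\infty,$ uniformly in $i$ and $d.$ The final value of $W_i$ is $\mN(0,\oG^{-1}).$ Doob's inequality gives $\|W_i\|+\|g_i\|+\|H_i\|\le e_i$ at all times. The $m+r$ variables $\eta_k$ belonging to sample $i$ are selected predictably, so they are i.i.d.\ standard normal. The corresponding vectors $u$ satisfy $\sum\|u\|^2\le\|\Theta\|^2.$ Hence \eqref{eq:step} yields $\|x_i\|\le\sqrt m+e_i.$

\emph{Step 2: Quadratic variation.} By \eqref{eq:score},
\begin{equation*}
(S_k-S_{k-1})b=\Delta_k+(I-\Pi)\Theta(H'-H)b,\qquad\Delta_k:=x(g'-g)^\top b+v(\zeta g'-H'u)^\top b.
\end{equation*}
Both summands are $(\mH_k)$-martingale differences by \eqref{eq:moments}, and $R_k\Delta_k=\Delta_k.$ Let $t_i(k)$ be the sum of the $\Delta_j$ with $j\le k$ and $i_j=i.$ Then
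\begin{equation*}
t_i(k)=x_i(k)g_i(k)^\top b-\sum_{j\le k:\,i_j=i}v_j\,v_j^\top\Theta H_i(j)b.
\end{equation*}
The $v_j$ in this sum are orthonormal, so Step 1 gives
\begin{equation}\label{eq:ti}
\|t_i(k)\|^2\le m\big(g_i(k)^\top b\big)^2+\sqrt m\,e_i.
\end{equation}
By Burkholder's inequalities, whose constants do not depend on the dimension, the quadratic variation $[t_i]$ and its predictable version $\langle t_i\rangle$ have second moments $O(m^2).$ The martingales $\|t_i\|^2-[t_i]$ are orthogonal, as only one of them moves in each step. Doob's inequality shows that
\begin{equation*}
\E\max_k\Big|\sum_{j\le k}\|\Delta_j\|^2-\sum_i\|t_i(k)\|^2\Big|=O(m\sqrt n)=o(d^2).
\end{equation*}
For $k\le\tau\wedge K_l,$ only samples in the first $l$ groups have $t_i(k)\ne0.$ Summing over these samples,
\begin{equation*}
\sum_i\big(g_i(k)^\top b\big)^2\le\E\Big[\sum_i(\overline g_i^\top b)^2\,\Big|\,\mH_k\Big].
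\end{equation*}
By \eqref{eq:final}, the right hand side is a martingale whose final variance is $O(n).$ Its maximal deviation from its mean is $O(\sqrt n)$ in $L^2.$ Together with \eqref{eq:ti}, this proves
\begin{equation}\label{eq:QV}
\sum_{j\le\tau\wedge K_l}\|\Delta_j\|^2\le d^2\,\frac\alpha L\sum_{j=1}^lb^\top F(\oG_j)b+\mathrm{Rem},\qquad\E|\mathrm{Rem}|=o(d^2).
\end{equation}

\emph{Step 3: The damped norm.} Let $\sigma_k^2=\E[\|\Delta_k\|^2|\mH_{k-1}]$ and
\begin{equation*}
\widetilde\Delta_k=\Delta_k\mathbf 1(\sigma_k^2\le m\nu),\qquad M_k=-d(1+\lambda)(\Theta-\Theta_0)b+\sum_{j\le k}\widetilde\Delta_j.
\end{equation*}
The difference $S_kb-M_k$ has three parts. The first is $\sum_i\Theta H_i(0)b,$ a sum of independent centered vectors, with second moment $O(n).$ The second is the martingale with increments $(I-\Pi)\Theta(H'-H)b,$ again with second moment $O(n).$ The third is the martingale of discarded increments, with second moment at most $\sum_i\E[\langle t_i\rangle^2]/(m\nu)=O(d^2/\nu).$ Since $m\to\infty,$ we have $n=o(d^2).$ Therefore
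\begin{equation}\label{eq:SM}
\E\max_k\|S_kb-M_k\|^2=o(d^2),\qquad\E\max_k\|M_k\|^2=O(d^2).
\end{equation}
With $E=R_k/(d\nu^2),$ one has $B_{k-1}-B_k=B_k(E+EB_{k-1}E)B_k\succeq B_kEB_k.$ Introduce the predictable vectors $z_k=R_kB_kM_{k-1}.$ Expanding $M_k^\top B_kM_k$ step by step gives
\begin{equation}\label{eq:potential}
0\le M_k^\top B_kM_k\le\|M_0\|^2+\sum_{j\le k}\|\Delta_j\|^2+2\sum_{j\le k}z_j^\top\widetilde\Delta_j-\frac1{d\nu^2}\sum_{j\le k}\|z_j\|^2.
\end{equation}
Taking expectations at the final time yields $\E\sum_j\|z_j\|^2=O(d^3\nu^2).$ The martingale $\sum_jz_j^\top\widetilde\Delta_j$ thus has second moment $O(md^3\nu^3).$ This is $O(d^4/\nu),$ because $m\nu^4=O(d).$ Its maximum is therefore $o(d^2)$ in $L^1.$ On $\Omega$ we have $\|M_0\|^2=d^2((1+\lambda)\|b\|^2+o(1)).$ Inserting \eqref{eq:QV} in \eqref{eq:potential} and using \eqref{eq:barrier} and \eqref{eq:SM} completes the proof.
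\end{proof}

\begin{proof}[Proof of Lemma \ref{L:barrier}]
Put $P_{K+1}=\widehat P$ and $l(K+1)=L.$ Choose a finite set of unit vectors $a\in\R^r$ with the following property: if a symmetric matrix $Q$ satisfies $\|Q\|_S\le2$ and $a^\top Qa\le2\delta$ for all these $a,$ then $Q\preceq3\delta I.$ Enumerate the pairs $j=(k,a),$ $1\le k\le K+1,$ in increasing order of $k.$ With $\chi(x)=(1-x)_+^2$ and $\Phi_0=0,$ define
\begin{gather*}
\rho_j=a^\top\Big(\Lambda_{l(k)}^{-1}-\Theta^\top(I-P_k)\Theta\Big)a-2\delta,\\
\Phi_j=\sum_{j'\le j}e^{\sqrt d\,\rho_{j'}},\qquad w_j=\chi(\Phi_{j-1})-\chi(\Phi_j).
\end{gather*}
The weight $w_j$ is $\mH_{k-1}$-measurable. It is a smooth substitute for the indicator that $j$ is the first index with $\rho_j>0.$ On $\Omega,$ the following holds.
\begin{itemize}
\item[(a)] $w_j\ge0$ and $\sum_jw_j\le1,$ with equality if $\Theta^\top(I-\widehat P)\Theta\succeq\oG_L$ fails.
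\item[(b)] If $w_j>0,$ then all earlier $\rho_{j'}$ are negative, and so $\tau\ge k-1.$
\item[(c)] If $\rho_j<-\delta,$ then $w_j\le2e^{-\delta\sqrt d}.$
\item[(d)] $\sum_j\|\nabla_\Theta w_j\|=O(\sqrt d).$
\end{itemize}
Only (d) needs an argument. As $\|\nabla\rho_j\|\le4,$
\begin{equation*}
\|\nabla w_j\|\le4\sqrt d\,\Big(\big|\chi'(\Phi_{j-1})-\chi'(\Phi_j)\big|\,\Phi_{j-1}+\big|\chi'(\Phi_j)\big|\,(\Phi_j-\Phi_{j-1})\Big).
\end{equation*}
The function $\chi'$ increases from $-2$ to $0$ and vanishes on $[1,\infty).$ Each of the two terms in the bracket therefore sums to at most $2.$

Let $f_j=w_j\min\{1,(2-d^{1/4}\varrho)_+\}.$ These weights vanish outside $\Omega$ and still satisfy (d). Next, let $Q_k$ project on the range of $B_{k-1}^{1/2}P_k,$ and put $A_k=B_{k-1}^{1/2}(I-Q_k)B_{k-1}^{1/2}.$ This matrix is $\mF_{k-1}$-measurable and $A_kP_k=0.$ Using \eqref{eq:B} and that $P_k$ has rank $o(d),$ we get, uniformly in $k,$
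\begin{equation}\label{eq:A}
0\preceq A_k\preceq B_{k-1},\qquad A_k\preceq I-P_k,\qquad\tr A_k=d-o(d).
\end{equation}

For $j=(k,a),$ let $b=\Lambda_{l(k)}^{-1}a$ and consider the vector field $\Theta\mapsto f_jA_k\Theta ab^\top,$ with the observations held fixed. It is Lipschitz and compactly supported. By (b), the density \eqref{eq:density} at time $k-1$ is smooth in $\Theta$ near its support. We integrate by parts in $\Theta.$ Integrability follows from the moment bounds in Step 1 above. The field is $\mH_{k-1}$-measurable, so the gradient of the log-density can be replaced by $S_{k-1}.$ This gives
\begin{equation*}
\E\big[f_j\,(\Theta a)^\top A_kS_{k-1}b\big]=-\E\big[f_j\tr(A_k)\,a^\top b\big]-\E\big[(A_k\Theta a)^\top(\nabla f_j)\,b\big].
\end{equation*}
By (d), the last terms add up to $O(\sqrt d).$ We combine this identity with \eqref{eq:A}, (a), (b) and Lemma \ref{L:score}, applied to the finitely many pairs $(l,b).$ Since $a^\top b=b^\top\Lambda_{l(k)}b=a^\top\Lambda_{l(k)}^{-1}a,$ we find
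\begin{align*}
0&\le\E\sum_jf_j\,\big\|A_k^{1/2}\big(\Theta a+d^{-1}S_{k-1}b\big)\big\|^2\\
&\le\E\sum_jf_j\Big(a^\top\Theta^\top(I-P_k)\Theta a-2a^\top b+b^\top\Lambda_{l(k)}b\Big)+o(1)\\
&=-\E\sum_jf_j(\rho_j+2\delta)+o(1)\\
&\le-\delta\,\E\sum_jf_j+o(1).
\end{align*}
The last step uses (c) and that there are $O(d^2)$ indices $j.$ Hence $\E\sum_jf_j\to0.$ As $\varrho\le d^{-1/4}$ with probability tending to one, the claim follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
It suffices to prove the bounds with $\Gone(\alpha,\lambda')$ and $\Gmult(\alpha,\lambda')$ for each $\lambda'>\lambda,$ and then let $\lambda'\downarrow\lambda.$

For one epoch, take
\begin{equation*}
\Lambda_l=\Gone(l\alpha/L,\lambda')^{-1}=(1+\lambda')I+\int_0^{l\alpha/L}F\big(\Gone(s,\lambda')\big)\,ds.
\end{equation*}
By Lemma \ref{L:F}, the Riemann sum in \eqref{eq:barrier} differs from this integral by $O(1/L+\delta).$ So \eqref{eq:barrier} holds for large $L$ and all small $\delta,$ and Lemma \ref{L:barrier} applies.

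For an arbitrary learner, let $\Gamma_t$ be the iterates \eqref{eq:SE} for $\lambda',$ with limit $\Gamma_*.$ If $\Gamma_*$ is invertible, then $\Gamma_*^{-1}=(1+\lambda')I+\alpha F(\Gamma_*).$ In this case Lemma \ref{L:barrier} applies with $L=1,$ $\Lambda_1=\Gamma_*^{-1}$ and all small $\delta.$ If $\Gamma_*=0,$ there is nothing to prove.

In the remaining case we reveal the directions that are learned perfectly. Rotate $\R^r$ so that $\Gamma_*=\operatorname{diag}(\Gamma^\circ,0)$ with $\Gamma^\circ\succ0,$ and split $\Theta=(\Theta^{(1)},\Theta^{(2)})$ and $Z=(Z^{(1)},Z^{(2)})$ accordingly. Let $F^\circ$ be the information matrix of the model with index $Z^{(1)}$ and label $(Y,Z^{(2)}).$ We claim that
\begin{equation}\label{eq:reduced}
(\Gamma^\circ)^{-1}\succeq(1+\lambda')I+\alpha F^\circ(\Gamma^\circ).
\end{equation}
For $a\in\R^r$ and $0\preceq\Gamma\preceq I,$ let $\Psi_a(\Gamma)$ be the second moment of $\E[a^\top(Z-\omega)|Y,\omega].$ It is the supremum of $\E[2h\,a^\top(Z-\omega)-h^2]$ over bounded continuous $h=h(Y,\omega),$ and hence lower semicontinuous by \eqref{eq:coupling}. For invertible $\Gamma$ it equals $a^\top\Gamma F(\Gamma)\Gamma a.$ By \eqref{eq:SE},
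\begin{equation*}
\Gamma_{t+1}=(1+\lambda')\Gamma_{t+1}^2+\alpha\Gamma_{t+1}F(\Gamma_t)\Gamma_{t+1}.
\end{equation*}
Moreover, $D_t=\Gamma_t-\Gamma_{t+1}$ satisfies $D_tF(\Gamma_t)D_t\preceq D_t\Gamma_t^{-1}D_t\preceq D_t\to0.$ Letting $t\to\infty$ gives $a^\top\Gamma_*a\ge(1+\lambda')a^\top\Gamma_*^2a+\alpha\Psi_a(\Gamma_*).$ At $\Gamma_*$ the second component of $\omega$ equals $Z^{(2)},$ so this is \eqref{eq:reduced}.

Let $O$ project on the columns of $\Theta^{(2)},$ and give $\Theta^{(2)},$ $O\Theta^{(1)}$ and all $Z_i^{(2)}$ to the learner. Conditionally on $\Theta^{(2)},$ $O\Theta^{(1)}$ and the corresponding parts of $\Theta_0,$ we obtain a model of the original form on the range of $I-O.$ Its dimension is $d-O(1),$ its weight matrix is $\Theta^\circ=(I-O)\Theta^{(1)},$ and its labels are $(Y_i,Z_i^{(2)}).$ Its kernel depends on the revealed matrices, since $Z^{(1)}=\Theta^{\circ\top}X+JZ^{(2)},$ where $J\to0$ and $\Cov(Z^{(2)})\to I$ in probability.

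The proof of Lemma \ref{L:barrier} uses the kernel only through the limit in \eqref{eq:final}. In the reduced model, that matrix is the expectation of a fixed bounded function of the Gaussian vector $(\omega+JZ^{(2)},Z^{(2)}),$ whose law converges in total variation. It therefore tends to $F^\circ(\oG).$ By \eqref{eq:reduced}, the lemma applies with $L=1$ and $\Lambda_1=(\Gamma^\circ)^{-1}.$ We use it for the projection $P^\circ$ on the range of $(I-O)\widehat P.$ With probability tending to one,
\begin{equation*}
\Theta^\top(I-\widehat P)\Theta\succeq\Theta^\top(I-O-P^\circ)\Theta=\operatorname{diag}\big(\Theta^{\circ\top}(I-P^\circ)\Theta^\circ,0\big)\succeq\Gamma_*-3\delta I.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{T:upper}}

Call $U$ \emph{calibrated at} $\Gamma$ if both $\Theta^\top U$ and $U^\top U$ converge in probability to $I-\Gamma.$ Equivalently, both $\Theta^\top(\Theta-U)$ and $(\Theta-U)^\top(\Theta-U)$ converge to $\Gamma.$ The initial value is calibrated at $\Gamma_0=I/(1+\lambda).$

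\begin{Lemma}\label{L:mean}
Let $h$ be smooth and compactly supported. Let $\Theta,U\in\R^{d\times r}$ be deterministic with $\Theta^\top\Theta$ invertible, and evaluate $h$ at $(Y,U^\top X).$ Then
\begin{equation*}
\E[Xh^\top]=\Theta D+UD',
\end{equation*}
where $D,$ $D'$ and $\E[hh^\top]$ are continuous functions of the Gram matrix of $(\Theta,U).$ If $\Theta^\top\Theta=I$ and $\Theta^\top U=U^\top U=I-\Gamma$ with $\Gamma\succ0,$ then
\begin{equation*}
\|D-F(\Gamma)\|+\|\E[hh^\top]-F(\Gamma)\|+\|\E[Xh^\top]-(\Theta-U)F(\Gamma)\|\to0
\end{equation*}
as $h\to g_\Gamma$ in $L^2$ of the law \eqref{eq:small}.
\end{Lemma}

\begin{proof}
The component of $X$ orthogonal to $\Theta$ is independent of $(Y,Z).$ Gaussian integration by parts in this component gives the formula, with $D'=\E[\nabla_\omega h^\top]$ and $D=(\Theta^\top\Theta)^{-1}(\E[Zh^\top]-\Theta^\top UD').$ The density of $Z,$ and the conditional mean and covariance of $U^\top X$ given $Z,$ depend continuously on the Gram matrix. Continuity follows by dominated convergence.

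In the second setting, $(Y,Z,U^\top X)$ has law \eqref{eq:small}. Multiplying the formula by $\Gamma^{-1}(\Theta-U)^\top$ gives $D=\E[g_\Gamma h^\top].$ This settles the first term, and the second is immediate. Next, $\E[X|Z,\omega]$ equals $(\Theta-U)\Gamma^{-1}(Z-\omega)$ plus a linear function of $\omega,$ and $\E[g_\Gamma|\omega]=0.$ Hence $\E[Xg_\Gamma^\top]=(\Theta-U)F(\Gamma).$ By Bessel's inequality, the third term is at most $\|h-g_\Gamma\|_{L^2}.$
\end{proof}

We first fix $T$ and show by induction that $U_t$ is calibrated at $\Gamma_t.$ In the induction step we take $d\to\infty$ for a fixed function $h_t=h,$ and then let $h\to g_{\Gamma_t}$ in $L^2.$ A diagonal argument turns this into a $d$-dependent choice of $h_t.$ We write $\approx$ for equality up to terms whose norm vanishes in probability in this double limit, and abbreviate $F=F(\Gamma_t).$

\medskip
\emph{One epoch.} Choose $\Gamma_{t+1}^{-1}=\Gamma_t^{-1}+(\alpha/T)F.$ Put $m'=m-r$ and $\widetilde x_i=d^{-1}\sum_j\xi_{ij}\xi_{ij}^\top X_i.$ Gaussian moment formulas, see Lemma 4.1 of \cite{BSH}, give
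\begin{equation*}
\E[\widetilde x_i|X_i]=\frac{m'}dX_i,\qquad\E[\widetilde x_i\widetilde x_i^\top|X_i]=\frac{m'(m'+1)X_iX_i^\top+m'\|X_i\|^2I}{d^2}.
\end{equation*}
By rotation invariance, $\|\widetilde x_i\|^2$ is distributed as $d^{-2}\chi^2_d\,\chi^2_{m'}(\chi^2_{m'}+\chi^2_{d-1})$ with three independent chi-squared variables. So $\E\|\widetilde x_i\|^4=O(m^2).$

The update is $U_{t+1}=U_t+V\Gamma_{t+1},$ where $V=d^{-1}\sum_{i\in\mI_t}\widetilde x_ih(Y_i,U_t^\top X_i)^\top.$ Given $(\Theta,U_t),$ the summands are i.i.d. By Lemma \ref{L:mean}, the conditional mean of $V$ is $\approx(\alpha/T)(\Theta-U_t)F.$ Let $\Xi$ be the centered part of $V.$

Each column of each summand has a covariance matrix of spectral norm $O(m/d^3).$ Hence $\Theta^\top\Xi$ and $U_t^\top\Xi$ have conditional variances of order $nm/d^3=O(1/d).$ In $\Xi^\top\Xi,$ the products of distinct summands are centered with total variance $O(n^2d(m/d^3)^2)=O(1/d).$ The remaining terms have total mean $(\alpha/T)\E[hh^\top]+o(1)$ and variance $O(nm^2/d^4)=o(1).$ Thus
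\begin{equation*}
\Theta-U_{t+1}\approx(\Theta-U_t)\Gamma_t^{-1}\Gamma_{t+1}-\Xi\Gamma_{t+1},\qquad\Xi^\top\Xi\approx\frac\alpha TF,\qquad\Theta^\top\Xi\approx U_t^\top\Xi\approx0.
\end{equation*}
It follows that $\Theta^\top(\Theta-U_{t+1})\approx\Gamma_{t+1},$ and that the error matrix is $\approx\Gamma_{t+1}(\Gamma_t^{-1}+(\alpha/T)F)\Gamma_{t+1}=\Gamma_{t+1}.$ This completes the induction. Euler's method converges by Lemma \ref{L:F}. Letting $T\to\infty$ sufficiently slowly proves the claim for \eqref{eq:FGD1}.

\medskip
\emph{Multiple epochs.} Choose $\Gamma_t$ as in \eqref{eq:SE}. To handle the reuse of data, we need a one-sided form of the conditioning technique of \cite{BM,Bol}.

Let $G$ be a standard Gaussian matrix with at least $q$ columns, independent of a $\sigma$-field $\mathcal A.$ Suppose that each of the vectors $a_1,\ldots,a_q$ is determined by $\mathcal A$ and the products of $G$ with its predecessors. The Gram--Schmidt procedure gives orthonormal $o_1,\ldots,o_q$ with $a_j\in\operatorname{span}(o_1,\ldots,o_j).$ By rotation invariance and induction, $\widetilde G=(Go_1,\ldots,Go_q)$ is standard Gaussian and independent of $\mathcal A.$ So
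\begin{equation}\label{eq:cond}
Ga_j=\widetilde Gc_j,\qquad\text{where }c_j\in\R^q\text{ and }c_j^\top c_{j'}=a_j^\top a_{j'}.
\end{equation}

Condition on $(\Theta,\Theta_0),$ and represent $Y_i$ as a function of $Z_i$ and an independent uniform variable. We may restrict the estimates to the event where $\|\Theta^\top\Theta-I\|\le1/2$ and $\|U_t\|_S\le2.$ There are $(1+o(1))d/m$ blocks. Each has $(1+o(1))m$ coordinates and a group of $(1+o(1))\alpha d$ samples.

Fix $\beta,$ and split the inputs of group $\mI_\beta$ into three independent standard Gaussian matrices, with one row per sample:
\begin{itemize}
\item $G_1$ holds the components in a $2r$-dimensional subspace of the block that contains the columns of $\Theta^{[\beta]}$ and $\Theta_0^{[\beta]}$;
\item $G_2$ holds the remaining components in the block;
\item $G_3$ holds the coordinates outside the block.
\end{itemize}
Let $\mathbf h_s$ be the matrix with rows $h_s(Y_i,(U_s^{[-\beta]})^\top X_i)^\top,$ $i\in\mI_\beta.$ The labels and all iterates depend on $G_3$ only through its products with $\Theta^{[-\beta]},U_0^{[-\beta]},U_1^{[-\beta]},\ldots$ They depend on $G_2$ only through $G_2^\top\mathbf h_0,G_2^\top\mathbf h_1,\ldots$ Therefore \eqref{eq:cond} applies to $G_3$ and to $G_2^\top,$ each time with $q\le r(t+2)$ and with $\mathcal A$ generated by all other randomness.

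Apply it first to $G_3,$ starting with the deterministic columns of $\Theta^{[-\beta]}.$ Let $\gamma_i$ be the rows of $\widetilde G_3.$ The triples formed by $\gamma_i,$ $Y_i$ and the $i$-th row of $G_1$ are i.i.d. The rows of $\mathbf h_t$ are $h(Y_i,c^\top\gamma_i)^\top$ for a random $q\times r$ matrix $c$ with $\|c\|_S\le2.$ The summands in $G_1^\top\mathbf h_t$ and $\mathbf h_t^\top\mathbf h_t$ are Lipschitz in the finite-dimensional parameter $c,$ and their envelopes and Lipschitz constants are bounded in $L^2.$ For such classes, the supremum over $c$ of a centered sum of $N$ i.i.d.\ terms has second moment $O(N)$ \cite[Theorems 2.7.11, 2.14.2 and 2.14.5]{VW}. Up to errors $O(\sqrt d)$ in $L^2,$ both sums can thus be replaced by their expectations for deterministic $c.$

These expectations are given by Lemma \ref{L:mean} at the Gram matrix of $(\Theta,U_t^{[-\beta]}).$ Write $D_\beta$ and $N_\beta$ for the corresponding values of $D$ and $\E[hh^\top].$ The term with $D'$ drops out, since $U_t^{[-\beta]}$ vanishes on block $\beta.$ We obtain
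\begin{equation}\label{eq:block}
\frac1d\sum_{i\in\mI_\beta}X_i^{[\beta]}h^\top=\frac{|\mI_\beta|}d\,\Theta^{[\beta]}D_\beta+\Xi_\beta+\mathrm{Rem}_\beta,\qquad\E\|\mathrm{Rem}_\beta\|^2=O(1/d).
\end{equation}
Here $\Xi_\beta$ is $d^{-1}G_2^\top\mathbf h_t,$ embedded in $\R^{d\times r}.$ Its columns are orthogonal to those of $\Theta$ and $\Theta_0.$ Now apply \eqref{eq:cond} to $G_2^\top.$ The resulting matrix $\widetilde G$ has $(1+o(1))m$ rows and a fixed number of columns, so $\widetilde G^\top\widetilde G/m\to I$ in $L^1.$ Hence
\begin{equation*}
\Xi_\beta^\top\Xi_\beta=\frac{\alpha m}d\big(N_\beta+o(1)\big),
\end{equation*}
where the $o(1)$ term is in $L^1$ and uniform in $\beta.$

It remains to sum over the blocks, which are orthogonal. The remainders in \eqref{eq:block} contribute an expected squared norm of $O(1/m).$ For any $\varepsilon>0,$ at most $4r/\varepsilon^2$ blocks have $\|U_t^{[\beta]}\|>\varepsilon.$ These blocks are negligible, because $D_\beta$ and $N_\beta$ are bounded, $m/d\to0,$ and $\max_\beta\|\Theta^{[\beta]}\|\to0$ in probability. For the other blocks, the Gram matrix of $(\Theta,U_t^{[-\beta]})$ is within $O(\varepsilon)$ of that of $(\Theta,U_t).$ With $\Xi=\sum_\beta\Xi_\beta,$ Lemma \ref{L:mean} and the induction hypothesis give
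\begin{equation*}
U_{t+1}\approx\big((1+\lambda)\Theta_0+\alpha\Theta F+\Xi\big)\Gamma_{t+1},\qquad\Xi^\top\Xi\approx\alpha F,\qquad\Theta^\top\Xi=\Theta_0^\top\Xi=0.
\end{equation*}
Both $\Theta^\top\Theta_0$ and $\Theta_0^\top\Theta_0$ converge to $\lambda I/(1+\lambda).$ With $Q=\lambda I+\alpha F=\Gamma_{t+1}^{-1}-I,$ we conclude that
\begin{equation*}
\Theta^\top U_{t+1}\approx Q\Gamma_{t+1}=I-\Gamma_{t+1},\qquad U_{t+1}^\top U_{t+1}\approx\Gamma_{t+1}(Q^2+Q)\Gamma_{t+1}=I-\Gamma_{t+1}.
\end{equation*}
This completes the induction. Letting $T\to\infty$ sufficiently slowly, with $rT\le\sqrt m-1,$ proves the claim for \eqref{eq:FGD2}. \qed

\subsection{Proof of Theorem \ref{T:MSE}}

Theorem \ref{T:lower}, applied to a sequence of nearly optimal learners, gives the lower bounds on the risks. For the upper bounds, use Theorem \ref{T:upper} and replace $U_T$ by zero if $\|U_T\|_S>2.$ This happens with vanishing probability and makes the loss uniformly integrable.

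The map $\lambda\mapsto\Gmult(\alpha,\lambda)$ is monotone, so it has at most countably many discontinuities.

Now suppose that $\Gmult(\alpha,0)\prec I,$ and let $\Gamma_t$ be the iterates \eqref{eq:SE} for $(\alpha,0).$ Then $F(\Gamma_{t_0})\succeq cI$ for some $t_0$ and $c>0.$ For $\lambda>0,$ let $\Gamma_t'$ be the iterates for $(\alpha+\lambda/c,0).$ By monotonicity, $F(\Gamma'_t)\succeq cI$ for $t\ge t_0,$ and therefore
\begin{equation*}
(\Gamma'_{t+1})^{-1}\succeq(1+\lambda)I+\alpha F(\Gamma'_t),\qquad t\ge t_0.
\end{equation*}
By induction, $\Gamma'_{t_0+1+t}$ lies below the $t$-th iterate for $(\alpha,\lambda).$ Hence
\begin{equation*}
\Gmult(\alpha+\lambda/c,0)\preceq\Gmult(\alpha,\lambda)\preceq\Gmult(\alpha,0).
\end{equation*}
Letting $\lambda\downarrow0$ gives $\Gmult(\alpha,0+)=\Gmult(\alpha,0),$ unless $\alpha$ is one of the countably many discontinuities of the monotone map $\Gmult(\cdot,0).$ \qed

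\end{document}
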